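\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\tJ}{\tilde J}

\title{Vanishing Input Oscillations under a Drifting Minimum Value:\\ A Random-Bit-Rate Theorem for Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking can locate the minimizer of a static cost with vanishing inputs and without knowledge of the minimum value. We determine when this remains possible for a cost that varies in time in an unknown way, independently of the controller's random choices. We consider an integrator plant and costs with Lipschitz gradient that satisfy a Polyak--{\L}ojasiewicz inequality. A law with a fixed carrier frequency and a random probing direction makes the mean optimality gap and the mean-square input exponentially input-to-state stable, with linear gain, with respect to the variation of the cost. Randomness is necessary: among causal controllers that use $H$ random bits per unit time, the supremum of the decay rates in this global estimate is exactly $H\ln2$. We also find the minimax order of the accumulated error and input energy for deterministic, randomized and sampled controllers, and we extend the law to a class of fully actuated plants with drift.
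\end{abstract}

\section{Introduction}
An extremum seeking controller steers a system toward a minimizer of a cost while measuring only the current value of that cost; see \cite{AK,Oliveira} for surveys. It learns the slope by injecting an oscillation. In the classical and Lie bracket designs \cite{KW,Durr}, this oscillation never stops.

Inputs that vanish at the minimizer were obtained in \cite{SK,SD,GZE} for costs with a known minimum value. Abdelgalil and Taha \cite{AT} dispensed with that knowledge while keeping the amplitude and frequency bounded. They used a decreasing upper bound on the cost, a device related to \cite{Suttner}, and pointed out that it cannot cope with general time variation of the cost. This is a serious limitation, because changing operating conditions are a main reason to leave an extremum seeker running.

Other designs attenuate the dither using a gradient estimate \cite{BS,PE}, or pair an exponentially decaying dither with a growing demodulation gain to reach a fixed optimum \cite{YDK1}. For time-varying costs, there are practical tracking and input-to-state stability (ISS) results with a persistent dither \cite{GDEZ,LEM}, and there is exact tracking with unbounded gains and frequencies \cite{YDK2}. We know of no earlier law, for an unknown minimum value, whose error and input are both bounded by a decaying transient plus the recent variation of the cost. Such a law becomes quiet when the cost settles and resumes probing when the cost moves.

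The contribution of this paper is to construct such a law and to identify the resource that it needs. For an integrator plant and smooth costs satisfying a Polyak--{\L}ojasiewicz inequality, fixed independently of the controller's random choices, we prove the following.
\begin{enumerate}
\item An explicit randomized law is globally exponentially ISS in the mean. It needs only an upper bound on the curvature of the cost (Theorem \ref{T1}).
\item With $H$ random bits per unit time, every decay rate below $H\ln2$ is achievable in this estimate, and no rate above it is. In particular, no deterministic controller achieves a positive rate (Theorem \ref{T2}).
\item Suppose that the initial gap plus the total variation is at most $V$, and that the class allows condition number $4$. Over a horizon $T$, the minimax accumulated error and input energy has order $V$ for randomized controllers, as if the minimum value were known. The order is $V\ln\ln T$ if their measurements are sampled, and $VT^{1/3}$ for deterministic controllers (Theorem \ref{T3}).
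\end{enumerate}
Theorem \ref{T4} extends the first result to fully actuated plants whose drift is bounded in terms of the optimality gap and a disturbance.

Several ingredients have precedents. The square-root amplitude comes from \cite{SD,GZE,AT}. Random dithers appear in \cite{MK}, and Granichin \cite{Granichin} used random perturbations to overcome arbitrary bounded noise. Differences of successive measurements are used for time-varying costs in \cite{ZZJZ}. Our correction step resembles the method of \cite{BGR}, and our auxiliary controllers use compass search \cite{KLT}. The lower bounds rest on indistinguishability, as do replay attacks \cite{MS}; attacks synchronized with a dither are studied in \cite{TCOK}. The variation budget is that of \cite{BGZ}. With \emph{noisy} samples of smooth strongly convex costs, it leads to regret of order $V^{1/3}T^{2/3}$ \cite{BGZ,LBZRA}. Theorem \ref{T2} resembles a data-rate theorem \cite{NE} in form, but it counts the random bits drawn by the controller and places no limit on communication.

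\section{Main Theorems}
\textbf{Notations}: Vectors are set in bold, $\bm e_1,\dots,\bm e_n$ is the standard basis of $\R^n$, and $\|\cdot\|$ is the Euclidean norm. Gradients are taken in $\x$. We write $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

Consider the plant and measurement
\begin{equation}\label{plant}
\dot\x=\uu,\qquad m(t)=J(\x(t),t).
\end{equation}
The function $J$ is fixed in advance and is unknown to the controller.

\begin{assum}\label{A1}
The function $J:\R^n\times[0,\infty)\to\R$ is Borel measurable. For each $t$, the gradient of $J(\cdot,t)$ is $L$-Lipschitz and $J^*(t)=\inf_{\x}J(\x,t)$ is finite.
\end{assum}

Put $\tJ=J-J^*$, and measure time variation by
\[
v[a,b]=\sup\big\{|J(\x,t)-J(\x,t')|:\ \x\in\R^n,\ t,t'\in[a,b]\big\}.
\]
We call $J$ \emph{admissible} if Assumption \ref{A1} holds and $v$ is finite on bounded intervals. Fix $0<\mu\le L$. Let $\mathcal J$ be the class of admissible costs that satisfy the Polyak--{\L}ojasiewicz inequality
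\begin{equation}\label{PL}
\|\nabla J(\x,t)\|^2\ge2\mu\tJ(\x,t)\quad\text{for all }\x,t.
\end{equation}
Variations that grow with $\x$, such as translations of a quadratic, are treated in Theorem \ref{T4}.

Choose $\omega,\beta,\rho_0>0$, and set $t_k=k/\omega$, $t_k'=t_k+1/(2\omega)$ and $\rho_{k+1}=\rho_k/2$. Let $\bm\xi_0,\bm\xi_1,\dots$ be independent and uniform on $\{\pm\bm e_1,\dots,\pm\bm e_n\}$. On the period $[t_k,t_{k+1}]$, put $r(t)=m(t)-m(t_k)$ and apply
\begin{equation}\label{law}
\uu(t)=\pi\omega\,a(t)\sin(2\pi\omega t)\,\bm\xi_k,\qquad
a(t)=\begin{cases}
\sqrt{\beta(\rho_k+|r(t)|)},&t\le t_k',\\[2pt]
s_k\Big(1+\dfrac{r_k}{\rho_k+|r_k|}\Big),&t>t_k',
\end{cases}
\end{equation}
where $r_k=r(t_k')$ and $s_k=\int_{t_k}^{t_k'}\bm\xi_k\cdot\uu\,dt$. The first half period probes, and the second corrects.

\begin{thm}\label{T1}
Let $J$ be admissible and $\beta\le1/(8L)$. For every $\omega,\rho_0>0$ and every $\x(0)$, the system \eqref{plant}, \eqref{law} has a unique solution on $[0,\infty)$. Put
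\[
v_k=v[t_k,t_{k+1}],\qquad Z_k=\tJ(\x(t_k),t_k),
\]
\[
Q_k=Z_k+2\rho_k+13v_k,\qquad P_k=Z_0+4\rho_0+14\sum_{j<k}v_j.
\]
\begin{enumerate}
\item For every realization and every $t\in[t_k,t_{k+1}]$,
\[
\tJ(\x(t),t)\le3Q_k,\qquad\|\uu(t)\|^2\le8\pi^2\omega^2\beta Q_k,\qquad
\int_0^{t_k}\|\uu\|^2d\tau\le25\beta\omega P_k.
\]
\item We have $\sum_{j<k}\E\|\nabla J(\x(t_j),t_j)\|^2\le268nP_k/\beta$. If $\sum_kv_k<\infty$, then $\uu(t)\to0$ for every realization, and $\nabla J(\x(t),t)\to0$ almost surely.
\item If \eqref{PL} holds, then with $q=1-\beta\mu/(134n)$,
\[
\E Z_k\le q^k(Z_0+5\rho_0)+14\sum_{j<k}q^{k-1-j}v_j.
\]
In particular, $v_k\to0$ implies $\E\big[\tJ(\x(t),t)+\|\uu(t)\|^2\big]\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{B1}.
\end{proof}

\begin{rem}
The bounds do not deteriorate as $\rho_k\to0$, so a long quiet interval does not slow the response to a change. The reason is that $\dot\sigma=\sqrt\sigma$ leaves any positive initial value and reaches order one in bounded time. A drift of $J^*$ may cancel the response to the probe $\bm e_j$ or to the probe $-\bm e_j$, but it cannot cancel both. Additive measurement noise that is fixed in advance is simply a change of $J^*$. Noise bounded by $\varepsilon$ therefore adds at most $2\varepsilon$ to $v_k$.
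\end{rem}

We now allow arbitrary controllers, and take $\x(0)=0$. A \emph{controller} is a measurable rule that forms $\uu(t)$ from $m|_{[0,t]}$ and a random seed. We require that, for each seed and each cost under consideration, the closed loop have exactly one solution, with $\uu$ locally integrable. Memory, gain and frequency are unrestricted.

A controller has \emph{bit rate} $H\ge0$ if its seed is a sequence of independent fair bits and, for some constant $N_0$, the solution on $[0,t]$ always depends only on the first $\lfloor Ht+N_0\rfloor$ bits. Deterministic controllers have bit rate zero. A controller \emph{achieves the decay rate} $\lambda>0$ if there is a constant $C$ such that, for all $J\in\mathcal J$ and $t\ge0$,
\begin{equation}\label{ISS}
\E\big[\tJ(\x(t),t)+\|\uu(t)\|^2\big]\le Ce^{-\lambda t}\big(1+\tJ(0,0)\big)+C\sum_{j=0}^{\lfloor t\rfloor}e^{-\lambda(t-j)}v[j,j+1].
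\end{equation}

\begin{thm}\label{T2}
Consider the plant \eqref{plant}, and fix $n$, $L$, $\mu$ and $H$.
\begin{enumerate}
\item Every decay rate $\lambda\in(0,H\ln2)$ is achieved by a controller of bit rate $H$ whose input is an amplitude-modulated sinusoid of fixed frequency.
\item If a controller of bit rate $H$ achieves the decay rate $\lambda$, then $\lambda\le H\ln2$. This holds even if \eqref{ISS} is required only for the costs
\[
J(\x,t)=\tfrac L2\|\x-\x^*\|^2+d(t),
\]
with $\x^*\in\R^n$ constant and $d$ locally absolutely continuous. If it is required only for those with $\|\x^*\|\le1$, then still $\lambda\le2H\ln2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{B2}.
\end{proof}

Next we quantify the cost of not knowing $J^*(t)$. Let $\operatorname{Var}(J)$ be the total variation of $t\mapsto J(\cdot,t)$ on $[0,\infty)$ in the supremum norm, and define
\[
\mathcal J(V)=\{J\in\mathcal J:\ \tJ(0,0)+\operatorname{Var}(J)\le V\},\qquad
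\mathcal L_T=\int_0^T\big(\|\nabla J(\x(t),t)\|^2+\|\uu(t)\|^2\big)dt.
\]
On $\mathcal J$, the first term of the loss $\mathcal L_T$ is comparable to the dynamic regret $\int_0^T\tJ\,dt$. A controller is \emph{sampled} if it reads $m$ only at integer times. It is \emph{informed} if it receives $J^*(t)$ with each measurement. The \emph{minimax loss} of a class of controllers is the infimum over that class of $\sup_{J\in\mathcal J(V)}\E\mathcal L_T$. The controllers may depend on $n,L,\mu,V,T$.

\begin{thm}\label{T3}
Let $\mu\le L/4$. For all $V>0$ and $T\ge T_0$, the minimax loss for \eqref{plant} is bounded above and below by constant multiples of the following quantities. The constants and $T_0$ depend only on $n,L,\mu$.
\begin{center}
\begin{tabular}{l|cc}
&continuous measurement&sampled\\\hline
informed, deterministic or randomized&$V$&$V$\\
uninformed, randomized&$V$&$V\ln\ln T$\\
uninformed, deterministic&$VT^{1/3}$&$VT^{1/3}$
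\end{tabular}
\end{center}
\end{thm}
\begin{proof}
See Appendix \ref{B3}.
\end{proof}

Finally, consider the plant
\begin{equation}\label{drift}
\dot\x=\bm f(\x,t)+\mathbf B\uu,\qquad m(t)=J(\x(t),t).
\end{equation}
Here $\mathbf B$ is constant and invertible, and $\bm f$ is measurable in $t$ and $\ell$-Lipschitz in $\x$, with $\ell>0$. The law \eqref{law} uses neither of them.

\begin{thm}\label{T4}
Let Assumption \ref{A1} and \eqref{PL} hold. Suppose that, for a locally integrable $w\ge0$, all $\x$, and all $0\le t\le t'\le t+1$,
\begin{equation}\label{rel}
|J(\x,t')-J(\x,t)|+\int_t^{t'}\|\bm f(\x,\tau)\|^2d\tau\le\ell(t'-t)\tJ(\x,t)+\int_t^{t'}w\,d\tau.
\end{equation}
For every $\lambda>0$ there are $\gamma,\omega^*>0$, depending only on $\lambda,n,L,\mu,\ell,\|\mathbf B\|,\|\mathbf B^{-1}\|$, with the following property. If $\omega\ge\omega^*$ and $\beta=\gamma/\omega$, then all solutions of \eqref{drift}, \eqref{law} satisfy
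\[
\E\big[\tJ(\x(t),t)+\|\uu(t)\|^2\big]\le Ce^{-\lambda t}\big(\tJ(\x(0),0)+\rho_0\big)+C\int_0^te^{-\lambda(t-\tau)}w(\tau)\,d\tau,
\]
where $C$ depends only on the same data and on $\omega$.
\end{thm}
\begin{proof}
See Appendix \ref{B4}.
\end{proof}

\section{Examples}
\begin{exmp}\label{mask}
Run any deterministic controller on $\frac12\|\x\|^2$, and suppose that its trajectory $\x^\circ$ and its input $\uu^\circ$ tend to zero. The law of \cite{AT}, tuned and initialized as in that paper, is an instance. For any $\x^*\ne0$, define
\[
J(\x,t)=\tfrac12\|\x-\x^*\|^2+d(t),\qquad d(t)=\x^*\cdot\x^\circ(t)-\tfrac12\|\x^*\|^2.
\]
Then $J(\x^\circ(t),t)=\frac12\|\x^\circ(t)\|^2$. The controller receives the same measurements, so it again converges to $0$, which is now the wrong point. Yet the minimizer is constant, the minimum value converges, and $\dot d=\x^*\cdot\uu^\circ\to0$. On this same cost, Theorem \ref{T1} shows that \eqref{law} gives $\x(t)\to\x^*$ and $\uu(t)\to0$ in mean square.
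\end{exmp}

\begin{exmp}
The plant simulated in \cite{AT} has the form \eqref{drift}, with $\bm f=\mathbf A(t)(\x-\x^*)$, $\|\mathbf A(t)\|\le1$ and $J=\frac32\|\x-\x^*\|^2+d(t)$, where $d$ is decreasing. For every locally absolutely continuous $d$, monotone or not, \eqref{rel} holds with $\ell=1$ and $w=|\dot d|$. Theorem \ref{T4} thus gives mean-square convergence with vanishing input whenever $\dot d\to0$ or $\dot d$ is integrable.

For a moving minimizer, take $\bm f=0$ and $J=\frac12\|\x-\x^*(t)\|^2+d(t)$, with $\dot\x^*$ locally square integrable. The inequalities of Young and Cauchy--Schwarz give \eqref{rel} with $\ell=1$ and $w=\|\dot\x^*\|^2+|\dot d|$.
\end{exmp}

\section{Conclusion and Future Work}
For the plants and costs considered here, vanishing inputs, an unknown minimum value and robustness to arbitrary time variation can be had together, but only by randomizing. For the integrator, the supremal decay rate equals the entropy rate of the random bits.

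Our laws need an upper bound on $L$, and they assume that the input acts directly on the velocity of the optimized variable. It remains open how to remove these restrictions, whether the rate $H\ln2$ itself is achieved, and what the exact threshold is when the minimizer lies in a known bounded set.

\appendix
\section{Preliminary Results}
The first lemma collects standard facts.

\begin{lem}\label{L1}
\begin{enumerate}
\item If $\nabla\phi$ is $2L$-Lipschitz and $|\phi|\le M$ on the closed ball of radius $\varrho>0$ about $\x$, then $\|\nabla\phi(\x)\|\le M/\varrho+L\varrho$.
\item If $J$ is admissible and $t,t'\in[a,b]$, then $|J^*(t)-J^*(t')|\le v[a,b]$ and
\[
\|\nabla J(\x,t)-\nabla J(\x,t')\|\le2\sqrt{Lv[a,b]}.
\]
\item Under Assumption \ref{A1}, $\|\nabla J\|^2\le2L\tJ$ and $\tJ(\x',t)\le2\tJ(\x,t)+L\|\x'-\x\|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For a unit vector $\bm e$, Taylor's inequality gives
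\[
2M\ge\phi(\x+\varrho\bm e)-\phi(\x-\varrho\bm e)\ge2\varrho\,\bm e\cdot\nabla\phi(\x)-2L\varrho^2,
\]
which proves (1). In (2), the first bound is immediate. For the second, apply (1) to $J(\cdot,t)-J(\cdot,t')$ and optimize over $\varrho$. In (3), the first bound follows by evaluating $J$ at $\x-\nabla J/L$. The second follows from the first and the inequalities of Taylor and Young.
\end{proof}

The next lemma is the central estimate. Fix a period of \eqref{law} and the state at its start. Drop the index $k$ from $\bm\xi,\rho,s$, and put
\[
\sigma(t)=\int_{t_k}^t\bm\xi\cdot\uu\,d\tau,\qquad
\bar\sigma(t)=\max_{[t_k,t]}|\sigma|,\qquad
Y=Y(\bm\xi)=\sup_{[t_k,t_k']}(\rho+|r|).
\]

\begin{lem}\label{L2}
Suppose that there are a vector $\bm b$, numbers $\delta,\eta,K\ge0$ with $\beta K\le1/8$, and a function $d$ with $|d|\le\delta$, none depending on $\bm\xi$, such that
\begin{equation}\label{model}
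|r(t)-d(t)-(\bm b\cdot\bm\xi)\sigma(t)|\le\eta\bar\sigma(t)+\tfrac K2\bar\sigma(t)^2
\end{equation}
throughout the period, for every $\bm\xi$. Then $|\sigma|\le s\le\sqrt{\beta Y}$, and
\begin{align}
r(t_{k+1})&\le-\tfrac12Y+2\rho+4\delta+16\beta\eta^2,\label{descent}\\
\beta b_j^2&\le2\beta\eta^2+67\big(Y(\bm e_j)+Y(-\bm e_j)\big),\qquad j=1,\dots,n.\label{wake}
\end{align}
In particular, for uniform $\bm\xi$ we have $134\,\E Y\ge\beta\|\bm b\|^2/n-2\beta\eta^2$.
\end{lem}
\begin{proof}
On the first half period, use the variable $\tau=\sin^2(\pi\omega t)\in[0,1]$. Then
\begin{equation}\label{probe}
\frac{d\sigma}{d\tau}=\sqrt{\beta(\rho+|r|)},
\end{equation}
so $\sigma$ increases from $0$ to $s\le\sqrt{\beta Y}$. On the second half, $\sigma$ decreases from $s$ to $-\alpha s$, where $\alpha=r_k/(\rho+|r_k|)\in(-1,1)$. Hence $|\sigma|\le s$.

Put $p=\bm b\cdot\bm\xi$ and $E=\delta+\eta s+Ks^2/2$, so that $|r-p\sigma|\le E$ on the whole period. At the midpoint this gives $|p|s\le|r_k|+E$, and therefore $Y\le\rho+|r_k|+2E$. Since $\alpha r_k\ge|r_k|-\rho$,
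\[
r(t_{k+1})\le-\alpha ps+E\le-\alpha r_k+2E\le-Y+2\rho+4E.
\]
Now $4\eta s\le16\beta\eta^2+Y/4$ and $2Ks^2\le Y/4$. This proves \eqref{descent}.

For \eqref{wake}, compare the two runs with $\bm\xi=\pm\bm e_j$. Let $\sigma_\pm,r_\pm$ be their signals on the first half period. Put $S=\sigma_++\sigma_-$, let $S_1$ be its value at $\tau=1$, and set $\Gamma=|b_j|-\eta-KS_1/2$. When the two instances of \eqref{model} are subtracted, $d$ cancels, and we get
\[
|r_+|+|r_-|\ge|r_+-r_-|\ge\Gamma S.
\]
If $\Gamma>0$, then \eqref{probe} gives $dS/d\tau\ge\sqrt{\beta\Gamma S}$. Because $\rho>0$, we have $S>0$ for $\tau>0$. We may thus integrate the derivative of $\sqrt S$, which yields $S_1\ge\beta\Gamma/4$. This inequality is trivial if $\Gamma\le0$. In both cases,
\[
|b_j|\le\eta+\Big(\frac4\beta+\frac K2\Big)S_1\le\eta+\frac{65}{16\beta}S_1.
\]
Square this, and use $S_1^2\le2\beta(Y(\bm e_j)+Y(-\bm e_j))$ and $4(65/16)^2<67$. The last assertion follows by averaging over $j$.
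\end{proof}

A \emph{compass cycle} with center $\x$, radius $s$ and sign $\varsigma=\pm1$ starts at $\x$ and visits
\[
\x,\quad\x+\varsigma s\bm e_1,\quad\x-\varsigma s\bm e_1,\quad\dots,\quad\x+\varsigma s\bm e_n,\quad\x-\varsigma s\bm e_n
\]
at equally spaced times, along straight segments. It records one measurement at each point, giving $m_0,\dots,m_{2n}$. It then moves to a point with the smallest record, which becomes the next center.

\begin{lem}\label{L3}
Let $J$ be admissible. Let $Z,Z^+$ be the values of $\tJ$ at the start and end of a cycle, and let $v$ be the variation $v[\cdot,\cdot]$ over the cycle. Let $G=\max_j|\partial_jJ|$ at the start, and put
\[
D=(sG-Ls^2/2)_+,\qquad R=\max_i|m_i-m_0|.
\]
For both signs,
\[
Z^+\le Z-D+3v,\qquad R\le D+Ls^2+v.
\]
For at least one sign, $R\ge s(G-2\sqrt{Lv})-Ls^2/2$.
\end{lem}
\begin{proof}
Taylor's inequality gives $\min_im_i\le m_0-D+v$ and $|m_i-m_0|\le sG+Ls^2/2+v$. By the end of the cycle, the cost at the chosen point and the value $J^*$ each change by at most $v$. This proves the first two bounds.

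Let $j$ attain $G$. By Lemma \ref{L1}, the values of $m_{2j-1}$ for the two signs differ by at least $2s(G-2\sqrt{Lv})-Ls^2$. The value $m_0$ is the same for both signs, so the last bound follows.
\end{proof}

\section{Proofs of Main Theorems}
Throughout, $\E_k$ denotes expectation conditional on the random choices made before the $k$th period, epoch or cycle.

\subsection{Proof of Theorem \ref{T1}}\label{B1}
Since $\rho_k>0$, the closed-loop vector field on a first half period is measurable in $t$, locally Lipschitz in $\x$, and of at most linear growth. On the second half the input is explicit. Solutions therefore exist for all time and are unique.

Put $\x_k=\x(t_k)$ and $\bm g_k=\nabla J(\x_k,t_k)$. Expand $J(\cdot,t)$ about $\x_k$ and use Lemma \ref{L1}. This gives \eqref{model} with
\[
\bm b=\bm g_k,\quad d(t)=J(\x_k,t)-J(\x_k,t_k),\quad\delta=v_k,\quad\eta=2\sqrt{Lv_k},\quad K=L.
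\]
Here $\beta\eta^2\le v_k/2$ and $Z_{k+1}\le Z_k+r(t_{k+1})+v_k$. Lemma \ref{L2} yields
\begin{align}
Z_{k+1}+\tfrac12Y_k&\le Q_k,\label{path}\\
\E_kZ_{k+1}&\le Z_k-\frac{\beta}{268n}\|\bm g_k\|^2+2\rho_k+14v_k.\label{mean}
\end{align}

By \eqref{path}, $Y_k\le2Q_k$ and $\sum_{j<k}Y_j\le2P_k$. The amplitude $a$ is at most $\sqrt{\beta Y_k}$ on the first half period and at most $2\sqrt{\beta Y_k}$ on the second. Hence
\[
\|\uu\|^2\le4\pi^2\omega^2\beta Y_k,\qquad\int_{t_k}^{t_{k+1}}\|\uu\|^2dt\le\tfrac54\pi^2\omega\beta Y_k.
\]
Lemma \ref{L1} also gives $\tJ(\x(t),t)\le2Z_k+L\beta Y_k+2v_k\le3Q_k$. This proves (1).

Summing the expectations of \eqref{mean} proves the bound in (2). If $\sum_kv_k<\infty$, then $Y_k\to0$ for every realization, so $\uu\to0$. Moreover, $\sum_k\|\bm g_k\|^2<\infty$ almost surely. On the $k$th period we have
\begin{equation}\label{within}
\|\nabla J(\x(t),t)-\bm g_k\|\le L\sqrt{\beta Y_k}+2\sqrt{Lv_k},
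\end{equation}
which completes the proof of (2).

Under \eqref{PL}, inequality \eqref{mean} gives $\E Z_{k+1}\le q\E Z_k+2\rho_k+14v_k$. Iterate this and use
\[
\sum_{j<k}2q^{k-1-j}\rho_j\le\frac{2\rho_0q^k}{q-1/2}\le5\rho_0q^k.
\]
Together with (1), this proves (3).\qed

\subsection{Proof of Theorem \ref{T2}}\label{B2}
\emph{Achievability.} Divide time into epochs of length $1/H$. Put $\beta=1/(8L)$ and $\rho_k=2^{-k}$. A number $\varepsilon>0$ and an even integer $N$ are chosen below. In epoch $k$, starting from $\x_k$, draw one random sign $\varsigma$ and proceed in two stages.
\begin{enumerate}
\item For $j=1,\dots,n$, run one period of \eqref{law} with direction $\varsigma\bm e_j$ and with $\rho=\rho_k$. Use the amplitude $s$ on the second half period, so that the state returns to $\x_k$. Let $\hat Y$ be the largest of the $n$ observed values of $Y$.
\item Run $N$ compass cycles of radius $\hat s=\varepsilon\hat Y^{1/2}$ and sign $+1$. Carry out each move with one half period of the sinusoid.
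\end{enumerate}
The carrier frequency is $\omega=H(n+N(2n+1)/2)$, and the bit rate is $H$. Let $Z_k$ be the gap at the start of the epoch and $v_k$ the variation over the epoch.

We claim that there is a constant $C_1$, depending only on $n,L,\mu$, such that
\begin{equation}\label{scale}
\begin{aligned}
\hat Y&\le C_1(Z_k+\rho_k+v_k)&&\text{for both signs},\\
Z_k&\le C_1(\hat Y+v_k)&&\text{for at least one sign}.
\end{aligned}
\end{equation}
Each $Y$ depends only on a first half period, so the bounds on $Y$ from Appendix \ref{B1} still apply. Each probe starts with a gap of at most $Z_k+2v_k$, and \eqref{path} gives the first line.

For the second line, use \eqref{PL} to choose $j$ with $|\partial_jJ|^2\ge2\mu Z_k/n$ at the start of the epoch. By the start of the $j$th probe, this derivative has changed by at most $2\sqrt{Lv_k}$. That probe begins at the same time and place for both signs, so \eqref{wake} applies and proves the claim. Call a sign \emph{good} if it satisfies the second line.

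Now consider stage 2. If a cycle starts with a gap of at least $nL^2\hat s^2/(2\mu)$, then $G\ge L\hat s$, and so $D\ge L\hat s^2/2$. Either this holds for all $N$ cycles, or some cycle starts with a smaller gap. Lemma \ref{L3} therefore gives
\[
Z_{k+1}\le\max\Big\{Z_k-\tfrac12NL\varepsilon^2\hat Y,\ \frac{nL^2\varepsilon^2}{2\mu}\hat Y\Big\}+(3N+2)v_k.
\]
For either sign, it also gives $Z_{k+1}\le Z_k+(3N+2)v_k$.

Take $N\ge2C_1/(L\varepsilon^2)$. For a good sign, the first entry of the maximum is then at most $C_1v_k$. The second entry is bounded by the first line of \eqref{scale}. Averaging over the two signs, we obtain
\[
\E_kZ_{k+1}\le\big(\tfrac12+C_2\varepsilon^2\big)Z_k+C(\rho_k+v_k),
\]
where $C_2$ does not depend on $\varepsilon$. Since $\lambda<H\ln2$, we can choose $\varepsilon$ so that $\frac12+C_2\varepsilon^2\le e^{-\lambda/H}$. Iteration gives
\[
\E Z_k\le Ce^{-\lambda k/H}(1+Z_0)+C\sum_{i<k}e^{-\lambda(k-i)/H}v_i.
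\]

Within epoch $k$, the input and the displacement are at most $C\hat Y^{1/2}$. Hence $\tJ+\|\uu\|^2\le C(Z_k+\rho_k+v_k)$ there. The variation over an epoch is at most the sum of $v[j,j+1]$ over the unit intervals that meet it, and each unit interval meets a bounded number of epochs. Finally, by causality we may freeze $J$ after time $t$ when estimating the solution at $t$. This proves \eqref{ISS}.

\emph{Necessity.} Fix $t$ and a seed $\theta$. Let $\x^\theta,\uu^\theta$ be the solution with this seed for the static cost $\frac L2\|\x\|^2$. As in Example \ref{mask}, define
\[
J(\x,\tau)=\tfrac L2\|\x-\x^*\|^2+L\,\x^*\cdot\x^\theta(\min\{\tau,t\})-\tfrac L2\|\x^*\|^2.
\]
This is one fixed cost, and it does not depend on the seed actually drawn. Along $\x^\theta$ it agrees with the static cost up to time $t$.

With probability at least $2^{-Ht-N_0}$, the first $\lfloor Ht+N_0\rfloor$ bits drawn agree with those of $\theta$. On this event, causality and uniqueness give $\x(t)=\x^\theta(t)$. Put $U^\theta=\int_0^te^{-\lambda(t-\tau)}\|\uu^\theta\|\,d\tau$. Then \eqref{ISS} implies
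\begin{equation}\label{bits}
2^{-Ht-N_0}\tfrac L2\|\x^\theta(t)-\x^*\|^2\le Ce^{-\lambda t}\big(1+\tfrac L2\|\x^*\|^2\big)+CL\|\x^*\|U^\theta.
\end{equation}
Divide by $\frac L2\|\x^*\|^2$ and let $\|\x^*\|\to\infty$. We get $2^{-Ht-N_0}\le Ce^{-\lambda t}$ for all $t$, so $\lambda\le H\ln2$.

Now suppose that \eqref{ISS} is known only for $\|\x^*\|\le1$. Applied to the static cost, it shows that the mean of $\|\x^\theta(t)\|+U^\theta$ over $\theta$ is at most $Ce^{-\lambda t/2}$. Choose a seed for which this quantity is at most its mean, and take $\|\x^*\|=1$ in \eqref{bits}. For large $t$ we get $2^{-Ht}\le Ce^{-\lambda t/2}$, so $\lambda\le2H\ln2$.\qed

\subsection{Proof of Theorem \ref{T3}}\label{B3}
For $z>0$, the substitution $J\mapsto zJ(\cdot/\sqrt z,\cdot)$, $\uu\mapsto\sqrt z\,\uu$ maps $\mathcal J(V)$ onto $\mathcal J(zV)$ and multiplies the loss by $z$. It therefore suffices to treat one value of $V$. We put $\kappa=L/2$ and $V=2+3\kappa$. All constants below depend only on $n,L,\mu$.

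\medskip\noindent\textbf{Upper bounds.} For randomized controllers with continuous measurement, use \eqref{law} with $\omega=\rho_0=1$ and $\beta=1/(8L)$. Theorem \ref{T1}, \eqref{path} and \eqref{within} give $\E\mathcal L_T\le C$.

The remaining controllers are sampled. They run successive compass cycles, with each move made at constant speed in one unit of time. Index the quantities of Lemma \ref{L3} by the cycle $k$. By Lemma \ref{L1}, the loss in that cycle is at most $C(G_k^2+s_k^2+v_k)$. For any choice of radii, Lemma \ref{L3} gives
\[
\sum_kD_k\le3V,\qquad Z_k\le3V,\qquad G_k^2\le2LZ_k\le6LV.
\]

\emph{Informed and deterministic.} Take $s_k=\sqrt{2\mu Z_k/n}/L$, which is at most $G_k/L$. Then $D_k\ge s_kG_k/2\ge\mu Z_k/(nL)$. Hence $\sum_kZ_k\le C$ and $\mathcal L_T\le C$.

\emph{Uninformed and deterministic.} Take $s_k=s=T^{-1/3}$. Either $G_k<Ls$ or $D_k\ge sG_k/2$, so $G_k^2\le L^2s^2+2G_kD_k/s$. Thus $\mathcal L_T\le C(1+Ts^2+1/s)\le CT^{1/3}$.

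\emph{Uninformed and randomized.} Use independent fair signs and the radii
\[
s_0=1,\qquad s_{k+1}^2=\frac{s_k^2}4+\frac{R_k}{4L}+\frac1{(k+2)^2}.
\]
By Lemma \ref{L3}, $s_{k+1}^2\le s_k^2/2+(D_k+v_k)/(4L)+(k+2)^{-2}$. The numbers $A_k=D_k+v_k+Ls_k^2$ therefore satisfy $\sum_kA_k\le C$ for every realization.

Before each cycle, designate a sign for which the last bound of Lemma \ref{L3} holds, preferring $+1$ if it holds for both. Call the cycle \emph{successful} if that sign is drawn. These events are independent and have probability $1/2$.

Put $\vartheta=2^{-14}$ and $\Lambda=\lceil C_3\ln\ln T\rceil$, with $C_3$ large. We claim that if $j\le T$ and at least half of the cycles $j,\dots,j+\Lambda-1$ are successful, then
\begin{equation}\label{window}
\sum_{k=j}^{j+\Lambda}A_k\ge\vartheta G_j^2/L.
\end{equation}
Suppose not, and write $G=G_j>0$. Throughout this window, $Ls_k\le G/128$ and $2(L\sum_iv_i)^{1/2}\le G/64$. If $G_i\ge G/2$ for $j\le i<k$, then $D_i\ge s_iG/4$ for these $i$, and so $L\sum_{j\le i<k}s_i\le4\vartheta G$. Lemma \ref{L1} then gives
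\[
G_k\ge G-4\vartheta G-G/64\ge3G/4.
\]
By induction, this holds in the whole window. A successful cycle thus has $R_k\ge s_kG/2$, and hence $s_{k+1}^2\ge s_kG/(8L)$.

Put $\chi_k=\log_2(G/(8Ls_k))$, which is at least $4$ in the window. A successful cycle gives $\chi_{k+1}\le\chi_k/2$. Every cycle gives $\chi_{k+1}\le\chi_k+1\le5\chi_k/4$, because $s_{k+1}\ge s_k/2$. Also, $s_j\ge1/(j+1)$ gives $\chi_j\le C\ln T$. It follows that
\[
4\le\chi_{j+\Lambda}\le(5/8)^{\Lambda/2}C\ln T,
\]
which is false for large $C_3$. This proves the claim.

Given the past before cycle $j$, inequality \eqref{window} therefore holds with probability at least $1/2$. Hence $G_j^2\le C\,\E_j\sum_{k=j}^{j+\Lambda}A_k$. Taking expectations and summing over $j\le T$ gives $\E\mathcal L_T\le C\ln\ln T$.

\medskip\noindent\textbf{Lower bounds.} Fix a controller, and let $\mathcal R=\sup_{J\in\mathcal J(V)}\E\mathcal L_T$. We may assume that $\mathcal R$ is finite.

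\emph{All controllers.} Take the static cost $\frac\kappa2\|\x-\x^*\|^2$ with initial gap $V$. If the gap stays above $V/2$ on $[0,1]$, then $\mathcal L_T\ge\kappa V$. Otherwise $\mathcal L_T\ge2\int_0^1|\nabla J\cdot\uu|\,dt\ge V$. Hence $\mathcal R\ge c$, even for informed controllers.

For the other two bounds, put $J_0(\x)=\frac\kappa2\|\x\|^2$ and $\psi(\x)=\frac\kappa2\sin x_1$. For $\varphi\in[0,1]$, the Hessian of $J_0+\varphi\psi$ has its eigenvalues in $[L/4,3L/4]$, so \eqref{PL} holds. Since $1-\cos x_1\le|x_1|$, we have $\kappa/2\le|\partial_1(J_0+\psi)|+\frac32|\partial_1J_0|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{sep}
\|\nabla J_0(\x)\|^2+\|\nabla(J_0+\psi)(\x)\|^2\ge\kappa^2/13\quad\text{for all }\x.
\end{equation}

\emph{Uninformed and deterministic.} Let $\x^\circ,\uu^\circ$ be the solution for $J_0$. Split $[0,T]$ into $N=\lceil\sqrt{\mathcal RT}\rceil$ equal intervals. One of them, $I$, satisfies $\int_I\|\uu^\circ\|^2dt\le\mathcal R/N$, and hence $\int_I\|\uu^\circ\|\,dt\le1$.

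Let $\varphi(t)$ be the trapezoid that vanishes outside $I$ and equals $1$ on the middle half of $I$. The cost
\[
J_0(\x)+\varphi(t)\big(\psi(\x)-\psi(\x^\circ(t))\big)
\]
has zero initial gap and total variation at most $5\kappa/2$, so it lies in $\mathcal J(V)$. It produces the same measurements as $J_0$, and thus the same trajectory. Adding the two losses and using \eqref{sep}, we get $2\mathcal R\ge\kappa^2T/(26N)$. Therefore $\mathcal R(1+\sqrt{\mathcal RT})\ge cT$, and $\mathcal R\ge cT^{1/3}$.

\emph{Uninformed, randomized and sampled.} We hide one real change of the minimizer among many false alarms. Now put
\[
\Lambda=\lfloor\tfrac15\ln\ln T\rfloor,\qquad M=\lfloor T/(\Lambda+1)\rfloor,\qquad M_i=M^{8^{-i}}\quad(0\le i\le\Lambda).
\]
For large $T$ we have $M_\Lambda\ge\exp\sqrt{\ln T}$, so $\Lambda^2/M_\Lambda\to0$. We may assume that $\mathcal R\le\Lambda$, since otherwise we are done.

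\emph{Step 1: false alarms.} Take $M$ consecutive blocks in $[0,T]$, starting at $0$, each with local time $[0,\Lambda+1]$. For block $b$, draw a depth $N_b\in\{0,\dots,\Lambda\}$ with $\Pr(N_b\ge i)=M_i/M$. Also draw $\zeta_{b,i}$ uniformly from $[-M_i^{-2},M_i^{-2}]$, for $1\le i\le\Lambda$. All these variables and the controller's seed are independent.

Define an offset $d$, linear between integers, one block at a time. Call a block \emph{active} if the total variation of $d$ before it is at most $1$. In an active block, set $d=\zeta_{b,i}$ at the local times $1\le i\le N_b$. At all other integer times, set $d=0$.

For large $T$, one block contributes at most $2\Lambda/M_\Lambda^2\le1$ to the variation. The total variation is thus always at most $2$, and $J_0+d\in\mathcal J(V)$. Its mean is at most $2\sum_{i=1}^\Lambda M_i^{-1}\le1/2$. By Markov's inequality, every block is active with probability at least $1/2$.

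\emph{Step 2: a block with a weak response.} For $0\le i<\Lambda$, let $X_{b,i}$ be the loss on the local interval $[i,i+1]$ of block $b$, in the experiment where $N_b$ is replaced by $\Lambda$. This variable and the activity of block $b$ are jointly independent of $N_b$. The controller is sampled and the gradient does not involve $d$, so $X_{b,i}$ equals the actual loss on that interval whenever $N_b\ge i$. Hence
\[
\mathcal R\ge\frac1M\sum_b\E\Big[\mathbf 1_{\{b\text{ active}\}}\sum_{i<\Lambda}M_iX_{b,i}\Big].
\]
We can therefore fix a block, and a realization of $d$ before it that makes it active, such that
\begin{equation}\label{weak}
\sum_{i<\Lambda}M_i\,\E^0X_i\le2\mathcal R.
\end{equation}
Here the block index is dropped. The superscript $0$ refers to the experiment with this fixed past, with depth $\Lambda$ in the chosen block, and with $d=0$ afterwards.

In local time, $\|\x(i)\|\le\int_{i-1}^i(\|\x\|+\|\uu\|)\,dt\le C\sqrt{X_{i-1}}$. Since $M_{i-1}=M_i^8$, inequality \eqref{weak} gives
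\[
\E^0\|\x(i)\|\le C\sqrt{\mathcal R}\,M_i^{-4},\qquad1\le i\le\Lambda.
\]

\emph{Step 3: the real change.} In experiment $1$, add $\varphi(t)\psi(\x)$ to the cost of experiment $0$. Here $\varphi$ is the trapezoid that vanishes outside the block and equals $1$ on $[1,\Lambda]$. Every resulting cost has variation at most $2+\kappa$ and lies in $\mathcal J(V)$.

Given the seed and the earlier samples, $\x(i)$ is determined. In both experiments, the $i$th sample is then uniform on an interval of length $2M_i^{-2}$. The two intervals are shifted by $|\psi(\x(i))|\le\kappa\|\x(i)\|/2$. Use the same seed in both experiments, and couple the samples maximally, one at a time. The probability that the two trajectories differ before local time $\Lambda$ is at most
\[
\frac\kappa4\sum_{i=1}^\Lambda M_i^2\,\E^0\|\x(i)\|\le C\Lambda\sqrt{\mathcal R}/M_\Lambda^2\longrightarrow0.
\]
By \eqref{weak}, the probability that $\sum_iX_i>1$ in experiment $0$ is at most $2\mathcal R/M_\Lambda$, which also tends to zero.

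For large $T$, the trajectory of experiment $1$ therefore satisfies $\int_1^\Lambda\|\nabla J_0(\x)\|^2dt\le1$ with probability at least $1/2$. On this event, \eqref{sep} shows that its loss is at least $\kappa^2(\Lambda-1)/13-1$. Hence $\mathcal R\ge c\ln\ln T$.

The remaining entries of the table follow from the inclusions between the classes of controllers.\qed

\subsection{Proof of Theorem \ref{T4}}\label{B4}
Let $h=1/\omega\le\min\{1,1/\ell\}$ and $\beta\le1$. Until the last paragraph, the constants do not depend on $\gamma$ or $\omega$. Existence and uniqueness follow as in Appendix \ref{B1}, whose notation $\x_k,\bm g_k,Z_k$ we keep. Put $w_k=\int_{t_k}^{t_{k+1}}w\,dt$ and $\nu=hZ_k+w_k$.

Let $\x^\circ$ be the solution of \eqref{drift} on the $k$th period with $\uu=0$ and $\x^\circ(t_k)=\x_k$. Gronwall's inequality and \eqref{rel} give $\|\x^\circ-\x_k\|\le C\sqrt{h\nu}$. The function $d(t)=J(\x^\circ(t),t)-J(\x_k,t_k)$ does not depend on $\bm\xi_k$. Since $h\|\bm g_k\|^2\le2L\nu$, Taylor's inequality and \eqref{rel} give $|d|\le C\nu$.

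By \eqref{rel} and Lemma \ref{L1}(3), we have $|J(\cdot,t)-J(\cdot,t_k)|\le C(\nu+\varrho^2)$ on the ball of radius $\varrho$ about $\x_k$. Lemma \ref{L1}(1), with $\varrho\downarrow\sqrt\nu$, and the Lipschitz bound on $\nabla J$ then give
\[
\|\nabla J(\x^\circ(t),t)-\bm g_k\|\le C\sqrt\nu.
\]
For the controlled trajectory, Gronwall's inequality gives
\[
\|\x-\x^\circ\|\le C\bar\sigma,\qquad\|\x-\x^\circ-\sigma\mathbf B\bm\xi_k\|\le Ch\bar\sigma.
\]
Expanding $J(\cdot,t)$ about $\x^\circ(t)$, we obtain \eqref{model} with
\[
\bm b=\mathbf B^{\top}\bm g_k,\qquad\delta=C\nu,\qquad\eta=C\sqrt\nu,\qquad K=C.
\]

By \eqref{PL}, $\|\bm b\|^2\ge cZ_k$. Because $\ell h\le1$, \eqref{rel} also gives $J^*(t)\ge J^*(t_k)-w_k$ on the period. If $\beta=\gamma h\le1/(8K)$, Lemma \ref{L2} yields $Y_k\le C(Z_k+\rho_k+w_k)$ and
\[
\E_kZ_{k+1}\le\big(1-(c_4\gamma-C_4)h\big)Z_k+2\rho_k+C_4w_k
\]
for some constants $c_4,C_4>0$.

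Take $\gamma=(C_4+\lambda)/c_4$. Then take $\omega^*$ so large that the restrictions on $h$ and $\beta$ hold and $e^{-\lambda h}\ge3/4$. Iteration gives
\[
\E Z_k\le Ce^{-\lambda t_k}(Z_0+\rho_0)+C\int_0^{t_k}e^{-\lambda(t_k-\tau)}w\,d\tau.
\]
Within the $k$th period, $\tJ\le Z_k+r+w_k$. By \eqref{model} and the bound on $Y_k$, it follows that $\tJ+\|\uu\|^2\le C(Z_k+\rho_k+w_k)$, where $C$ may now depend on $\omega$. To estimate the solution at time $t$, we may freeze $J$ and set $\bm f=0$ and $w=0$ after $t$. This preserves \eqref{rel} and the solution up to $t$, and the theorem follows.\qed

\end{document}
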